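# Density limits for the convergence of the Gibbs sampler on planar hard-core point processes

Claude

*Autonomous unpublished manuscript*

Roberts and Smith (1994) suggested that their irreducibility condition for the Gibbs sampler is typically met by hard-core point processes. We examine how far this is true for $N$ points in a large square, measuring density as a fraction of close packing. Below density $2/3$, the sampler converges from every starting value, for every boundary condition and every grouping of the points into blocks. At every limiting density in $[3/4,1)$, there are fixed points outside the square which make it reducible, even with blocks of up to $N/16$ points. The single-point random scan sampler is uniformly ergodic below density $4/7$. It fails to be so on arbitrarily large tori at a dense set of densities in $(2/3,1)$.

Gibbs sampler * Metropolis algorithm * hard-core point process * irreducibility * uniform ergodicity * disc packing

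## 1. Introduction

A hard-core process places $N$ points in a window so that no two are within unit distance. A natural way to simulate it, going back to Ripley (1977), is to delete a point and redraw it from its conditional distribution given the rest. This is a Gibbs sampler whose target may have disconnected support. Roberts and Smith (1994, Corollary 1) showed that it converges provided the components of the support are linked by single updates. They gave hard-core processes as their motivating example, and remarked that the condition would typically hold for them. Other general criteria (Hobert et al., 1997; Berti et al., 2008) likewise leave this geometric condition to be checked.

For a square of side $L$, let

$$\rho=\frac{\sqrt3}{2}\,\frac{N}{L^2}.$$

Close packing corresponds to $\rho=1$, and discs of unit diameter centred at the points have area fraction about $0.9069\rho$. Simulations indicate that hard discs form a fluid up to area fraction about $0.70$, that is, $\rho\approx0.77$ (Bernard and Krauth, 2011).

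The positive results known to us stop well short of this. The standard argument for irreducibility uses the vacant position that must exist when $N$ discs of radius 1 cannot cover the window. By Kershner (1939), it reaches $\rho<1/3$ in large windows. For the convergence of related birth-and-death schemes, see Lotwick and Silverman (1981) and Møller (1989). Rapid mixing of the Metropolis algorithm with global single-point moves was proved up to area fraction $1/8$ by Kannan et al. (2003), and up to $0.154$ by Hayes and Moore (2014). Kuchukova et al. (2026) give a different algorithm in high dimensions. For local moves, Diaconis et al. (2011) treat densities tending to zero.

In the other direction, there are sparse packings in which no single disc can make a small move (Böröczky, 1964; Kahle, 2012; Höllmer et al., 2022). There are also thin packings which resist all small collective motions, among them reinforced kagome packings (Donev et al., 2004; see also Connelly et al., 2014). These examples contain vacancies, and the Gibbs sampler can move a disc into a vacancy however far away it is.

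We prove the following bounds for large $L$.

| Property | Holds for every boundary condition | Can fail |
|---|---|---|
| Convergence from every starting value | $\rho<2/3$ (Theorem 1) | at every limiting density in $[3/4,1)$, with suitable fixed points outside the window (Theorem 3) |
| Uniform ergodicity, single-point random scan | $\rho<4/7$ (Theorem 2) | at a dense set of densities in $(2/3,1)$, on suitable square tori (Theorem 4) |

The densities $4/7$, $2/3$ and $3/4$ correspond to area fractions $0.518$, $0.605$ and $0.680$. Both kinds of failure therefore occur within the numerically observed fluid range. Hayes and Moore (2014) record the belief that single-disc algorithms mix in polynomial time throughout that range. Theorem 4 shows that this is false for worst-case starting values, since the mixing time can be infinite. We do not determine either threshold exactly.

Section 2 describes the ideas and Section 3 fixes the setting. The positive results are proved in Section 4, and the examples are constructed in Section 5.

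## 2. Informal description of the arguments

### 2.1. Making a vacancy

Above density $1/3$ a configuration need have no vacancy, so one has to be made. Among the configurations that the sampler can reach, we take one whose centre of mass is lowest. It has about $2N$ contacts or more, since otherwise some collective motion would remain. Moreover, two discs cannot each be able to jump towards the other, since one of the two jumps would lower the centre of mass. If there is still no vacancy, these facts bound the mean area of the Delaunay triangles and force a density of at least $2/3$.

### 2.2. Closing the vacancies

The kagome packing is the triangular lattice with a quarter of its sites removed. It consists of straight chains of touching discs, and is rigid once their ends are held. Each of its hexagons, however, has room for exactly one more disc. We slide the chains slightly along their own directions so that two of the three long diagonals of every hexagon become shorter. Every vacancy then closes, and stays closed when a disc is lifted out. A similar deformation of the honeycomb packing prevents single-disc moves while allowing collective ones, which destroys uniform ergodicity.

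The counting of contacts against degrees of freedom, and the passage from first-order rigidity to confinement, are standard ideas in the theory of packings (see Connelly, 2008). We prove the versions that we need.

## 3. Mathematical framework

Let $Q=(0,L)^2$, with $L\geqslant10$. A *boundary condition* is a possibly empty set $\omega\subset\mathbb R^2\setminus Q$ whose mutual distances exceed 1. Put

$$D=\{x\in Q^N;\ |x_i-x_j|>1\text{ for }i\ne j,\ \operatorname{dist}(x_i,\omega)>1\text{ for all }i\}.$$

We also allow the *periodic* boundary condition, in which $\omega$ is empty and distances are measured on the torus of side $L$. The target $\pi$ is any probability density which vanishes off $D$ and is bounded away from $0$ and $\infty$ on $D$. The uniform case is the hard-disc model.

A *blocking* is a partition of $\{1,\dots,N\}$, so the two coordinates of a point are always updated together. The *systematic Gibbs sampler* redraws the blocks in turn from their conditional distributions. The *random scan sampler* redraws one uniformly chosen point. The *global Metropolis algorithm* proposes a uniform position in $Q$ for one uniformly chosen point, and applies the usual acceptance rule. A kernel $K$ is *uniformly ergodic* if

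$$\sup_{x\in D}\|K^t(x,\cdot)-\pi\|\to0\quad\text{as }t\to\infty,$$

where $\|\cdot\|$ is total variation distance, normalized to be at most 1.

For $x$ in the closure $\overline D$, call the point $x_i$ *free* if it lies in $Q$ and is more than unit distance from $\omega$ and from all the other points. A *jump* moves one point to a position where it is free. Free points remain free under jumps, and jumps within $D$ are reversible. A *contact* is a pair of points at distance exactly 1. Throughout, "within distance $d$" includes equality, and $|U|$ denotes area for a region and cardinality for a finite set.

**Proposition 1** (Roberts and Smith). *If any two elements of $D$ are joined by finitely many jumps, then, for every blocking and every $x\in D$, the systematic Gibbs sampler satisfies $\|K^t(x,\cdot)-\pi\|\to0$. Ergodic averages of $\pi$-integrable functions converge almost surely to their expectations.*

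**Proof.** Since $D$ is open, $\pi$ is lower semicontinuous at 0 in the sense of Roberts and Smith (1994), and its integrals over blocks are bounded. Their Corollary 1 gives irreducibility, their Lemma 3 gives aperiodicity, and their Theorem 1 gives the conclusion. □

## 4. Density conditions for convergence

Let $a=\sqrt3/4$, the area of the unit equilateral triangle. In this section, the constants implied by $O(L)$ are absolute. We begin with a purely geometric inequality.

**Lemma 1.** *Let $X\subset\mathbb R^2$ have mutual distances at least 1, and let every point of the plane be within distance 1 of $X$. Let $U$ be a closed rectangle with sides at most $L$, and let $X_0=X\cap\operatorname{int}U$. Suppose that:*

(i) *every non-empty subset of $X_0$ is joined by a contact to a point of $X$ outside that subset;*

(ii) *whenever $p,q\in X_0$ and $1<|p-q|\leqslant2$, some point of the segment $pq$ at distance 1 from one of its ends is within distance 1 of $X\setminus\{p,q\}$.*

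*If $n=|X\cap U|$ and $E$ is the number of contacts with an end in $U$, then*

$$|U|\leqslant a(5n-E)+O(L).$$

**Proof.** Take a Delaunay triangulation of $X$, so that no circumcircle has a point of $X$ in its interior. Circumradii are at most 1. Hence sides have length in $[1,2]$ and areas are at least $1/4$. Every contact is an edge, because the closed disc having it as diameter contains no other point of $X$. Call the remaining edges *long*.

*Step 1: ownership of long edges.* Let $pq$ be a long side of a triangle $pqt$, and write its length as $c=1+2\cos\phi$, where $60^\circ\leqslant\phi<90^\circ$. On the same side of $pq$ as $t$, draw the isosceles trapezoid with base $pq$, base angles $\phi$ and three unit sides. Say that the triangle *owns* $pq$ if $t$ lies in the closed disc circumscribed about this trapezoid.

We claim that every long edge with ends in $X_0$ is owned by at least one of its two triangles. By (ii), we may choose coordinates so that $p=(0,0)$, $q=(c,0)$, and some $r\in X\setminus\{p,q\}$ is within distance 1 of $p'=(c-1,0)$. If $r$ were on the line $pq$, the conditions $|r-p|,|r-q|\geqslant1$ would force it to be the midpoint of the edge $pq$, which is impossible. We may therefore take $r$ above that line. Since $|r-p'|\leqslant1\leqslant|r-p|$, its first coordinate is at least $(c-1)/2$.

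Let $s=((c-1)/2,\sin\phi)$ be the vertex of the upper trapezoid adjacent to $p$. Let $\Gamma$ be the circumscribed disc and $\Gamma'$ the closed unit disc about $p'$. Both boundary circles pass through $s$ and $q$. If $c=2$, the discs coincide and $r\in\Gamma$.

If $c<2$, then $p$ lies on the boundary of $\Gamma$ and in the interior of $\Gamma'$. Hence the part of $\Gamma'$ on the closed side of the line $sq$ away from $p$ is contained in $\Gamma$. If $r$ is on the other side, the bound on its first coordinate puts it in the triangle $psq$. In either case $r\in\Gamma$.

The Delaunay triangle $pqt$ above $pq$ has $\angle ptq\geqslant\angle prq$. Thus $t\in\Gamma$, which proves the claim.

*Step 2: an inequality for each triangle.* Suppose that a Delaunay triangle $T$ has $m$ long sides and owns $o$ of them. We show that

$$|T|\leqslant a\Big(1+\frac m2\Big)+\frac{2-\sqrt3}{8}(m-2o)+\frac{2\sqrt3-3}{4}\big(I[m=3]-I[m=1]\big).\tag{1}$$

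The cases are as follows.

| $m$ | $o$ | Upper bound on the area | Lower bound on the right side of (1) |
|---|---|---|---|
| 0 | 0 | $\sqrt3/4$ | $\sqrt3/4$ |
| 1 | 0, 1 | $1/2$ | $1/2$ |
| 2 | 0 | $(2+\sqrt3)/4$ | $(2+\sqrt3)/4$ |
| 2 | 1 | $\sqrt3/2$ | $\sqrt3/2$ |
| 2 | 2 | $0.77$ | $(3\sqrt3-2)/4>0.79$ |
| 3 | 0 | $3\sqrt3/4$ | $3\sqrt3/4$ |
| 3 | 1, 2, 3 | $1.08$ | $(3\sqrt3-3)/2>1.09$ |

The last column comes from substitution, so we verify the third. The cases $m\leqslant1$ are immediate. The cases $m\geqslant2$, $o=0$ use only the bound on the circumradius. This gives height at most $1+\sqrt3/2$ over a unit side, and area at most $3\sqrt3/4$ in general.

For the other cases, note that

$$\tfrac12c\sin\phi=\tfrac12(1+2\cos\phi)\sin\phi\leqslant\sqrt3/2,\tag{2}$$

since this function decreases on $[60^\circ,90^\circ]$.

Suppose that $m=2$ and $T=pqt$ owns $pq$, labelled so that $|t-p|=1$. The upper unit semicircle about $p$ meets $\Gamma$ in the arc from $(1,0)$ to $s$. Hence $\angle tpq\leqslant\phi$, and (2) gives $|T|\leqslant\sqrt3/2$.

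By the cosine rule, the other long side $c'$ satisfies $c'^2\leqslant1+c$. If it too is owned, then also $c^2\leqslant1+c'$, so both are at most $\tau=(1+\sqrt5)/2$. The height over the unit side is then at most $(\tau^2-1/4)^{1/2}<1.54$, and $|T|<0.77$.

Finally, each unit side of the trapezoid subtends the angle $\phi$ at the centre of $\Gamma$. The top of $\Gamma$ is therefore at height $\sin\phi+\frac12\tan(\phi/4)$. By (2), any triangle which owns a side has area at most $\sqrt3/2+\frac12\tan22.5^\circ<1.08$. This proves (1).

*Step 3: summation.* Let $\mathscr T$ be the set of triangles with all vertices in $X_0$. Only $O(L)$ triangles meet $\partial U$. Comparing areas, summing angles and counting contacts give, respectively,

$$|U|\leqslant\sum_{\mathscr T}|T|+O(L),\qquad|\mathscr T|\leqslant2n,\qquad\sum_{\mathscr T}m\leqslant3|\mathscr T|-2E+O(L).$$

Step 1 gives $\sum_{\mathscr T}(m-2o)\leqslant O(L)$.

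Join two triangles of $\mathscr T$ when they share a long edge. A cycle in this graph would give a simple closed curve in $\operatorname{int}U$ which encloses points of $X$ and crosses no contact, contrary to (i). The graph is thus a forest, and has no more vertices of degree 3 than of degree 1. The degree of a triangle is $m$, with $O(L)$ exceptions, so

$$\sum_{\mathscr T}\big(I[m=3]-I[m=1]\big)\leqslant O(L).$$

Summing (1) now gives $|U|\leqslant a(\frac52|\mathscr T|-E)+O(L)$, and the lemma follows. □

The next lemma uses this inequality to make room for a point. Starting configurations with contacts are included because they govern uniform ergodicity.

**Lemma 2.** *There is an absolute constant $C_0>0$ with the following property. Let $x\in\overline D$, and let $U\subseteq[2,L-2]^2$ be a closed rectangle. Let $M$ be the set of free points of $x$ in $U$, and $S$ the set of its other points in $U$. Suppose that*

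$$|U|>a\big(3|M|+\tfrac72|S|\big)+C_0L.$$

*Then finitely many jumps of the points of $M$ lead to a configuration in which they are again in $U$, and some $z\in U$ is more than unit distance from every point, except possibly one point of $S$.*

**Proof.** Hold the points outside $M$ fixed, and let $\Omega$ be the open set of placements of $M$ in which all its points are free. Jumps divide $\Omega$ into equivalence classes. A product of sufficiently small discs about a placement lies in one class. The classes are therefore open, and hence also closed in $\Omega$.

For $\sigma>1$, let $F_\sigma$ consist of the placements in the class of $x$ for which every point of $M$ lies in $U$ and is at distance at least $\sigma$ from all other points. This set is compact, and is non-empty for $\sigma$ near 1. Choose $y^\sigma\in F_\sigma$ to minimize $\sum_{i\in M}y_i$ in lexicographic order, comparing heights first. Subject to this, let it maximize $\sum_{i\in M}|y_i|^2$.

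Call a pair in $y^\sigma$ *tight* if it involves a point of $M$ and has length $\sigma$. Let $\sigma\downarrow1$ along a sequence for which the set of tight pairs is constant and $y^\sigma$ converges to a configuration $y$. Tight pairs become contacts of $y$.

Suppose that the conclusion of the lemma fails. Then the following holds for each $y^\sigma$, and hence for $y$:

$(*)$ Every $z\in U$ is within distance 1 of the configuration, and remains so if any one point of $S$ is deleted.

Extend $y$ to a set $X$ as in Lemma 1 by adding points which are more than unit distance from all those already present. By $(*)$, none is added in $U$. The boundary condition plays no part here, since $U\subseteq[2,L-2]^2$.

*Counting contacts.* Suppose that the number of tight pairs is less than twice the number of points of $M$ lying in $\operatorname{int}U$ in $y^\sigma$. Then there is a non-zero velocity field $v$, supported on those points, with

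$$(y_i^\sigma-y_j^\sigma)\cdot(v_i-v_j)=0$$

for every tight pair. No tight pair is shortened in $y^\sigma\pm tv$, so both placements lie in $F_\sigma$ for small $t$. Minimality forces $\sum v_i=0$. One of the two placements then has a larger sum of squares, which is a contradiction. Only $O(L)$ points lie on $\partial U$, so there are at least $2|M|-O(L)$ tight pairs.

Now let $p\in S\cap\operatorname{int}U$. Its contacts in $y^\sigma$ are all with fixed points. If their directions lay in a closed half-plane, a small displacement of $p$ perpendicular to its boundary and away from it would contradict $(*)$. So $p$ has at least three contacts with fixed points, and one of those points is strictly lower than $p$. Consequently

$$E\geqslant2|M|+\tfrac32|S|-O(L).\tag{3}$$

*Condition* (i). Let $A\subseteq X_0$ be non-empty. If $A$ meets $S$, a lowest point of $A\cap S$ touches a lower fixed point, which is not in $A$. If $A\subseteq M$, some tight pair joins $A$ to its complement. Otherwise, for $\sigma$ near 1, we could translate $A$ slightly downwards in $y^\sigma$ and remain in $F_\sigma$.

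*Condition* (ii). Let $p,q\in X_0$ with $1<|p-q|\leqslant2$. Suppose first that $p\in S$, and let $p'$ be the point of $pq$ at distance 1 from $q$. By $(*)$, each point strictly between $p$ and $p'$ is within distance 1 of $X\setminus\{p,q\}$. The same is then true of $p'$. The case $q\in S$ is symmetric.

If both points are in $M$, consider their positions in $y^\sigma$. We can move either one along the segment until it is at distance $\sigma$ from the other. These two moves change $\sum y_i$ by opposite non-zero vectors, so one of them decreases it lexicographically. That move ends in $U$, but cannot give an element of $F_\sigma$. Its destination is therefore within distance $\sigma$ of a third point. Letting $\sigma\downarrow1$ gives (ii).

Lemma 1 and (3) now give $|U|\leqslant a(3|M|+\frac72|S|)+O(L)$. This is a contradiction when $C_0$ is large enough. □

We can now verify the condition of Proposition 1 by moving the points, one at a time, to a standard arrangement.

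**Theorem 1.** *There is an absolute constant $C_1$ such that, if $\rho\leqslant2/3-C_1/L$, then for every boundary condition, including the periodic one, any two elements of $D$ are joined by finitely many jumps. The conclusions of Proposition 1 therefore hold for every blocking.*

**Proof.** Since $3aN=\frac32\rho L^2$, we can choose $C_1$ so that $3aN\leqslant L^2-(C_0+11)L$.

List the points of $(2,2)+1.1\mathbb Z^2$ in $[2,L-2]\times[2,\infty)$ row by row from the bottom, as $z_1,z_2,\dots$. The height $h_j$ of $z_j$ is at most $2+1.21(j-1)/(L-4)$. As $1.21<3a$, we have, for $j\leqslant N$,

$$(L-4)(L-4-h_j)\geqslant L^2-10L-3a(j-1)>3a(N-j+1)+C_0L.\tag{4}$$

In particular $h_j<L-4$, and the left side is the area of $U_j=[2,L-2]\times[h_j+2,L-2]$.

Suppose that $x\in D$ has $x_i=z_i$ for all $i<j$. Call $x_i$, $i>j$, an *obstacle* if it is within distance 1 of $z_j$. The obstacles and $z_1,\dots,z_{j-1}$ lie outside $U_j$, so $U_j$ contains at most $N-j+1$ points.

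By (4), Lemma 2 applies with $S$ empty. It produces a vacancy in $U_j$ without changing the configuration outside $U_j$. Let an obstacle jump to this vacancy, and repeat until none remains. Then $x_j$ can jump to $z_j$. By induction, every element of $D$ is joined to $z^*=(z_1,\dots,z_N)$. □

At a somewhat lower density, the same lemma removes contacts and gives convergence uniformly in the starting value.

**Theorem 2.** *There is an absolute constant $C_2$ such that, if $\rho\leqslant4/7-C_2/L$, then the random scan sampler and the global Metropolis algorithm are uniformly ergodic for every boundary condition, including the periodic one.*

**Proof.** Since $\frac72aN=\frac74\rho L^2$, we can choose $C_2\geqslant C_1$ so that Lemma 2 applies to $U=[2,L-2]^2$ for every $x\in\overline D$.

If $x\notin D$, the lemma allows a point which is not free to jump, and the number of free points increases. Thus finitely many jumps lead from any $x\in\overline D$ into $D$, and from there to $z^*$. Append $N$ trivial jumps, in which each point in turn jumps to its own position.

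The inequalities defining a jump are strict. Hence there is a $\delta>0$ such that, from any $x'\in D$ near $x$, the sequence remains admissible when each destination is moved by less than $\delta$. For either algorithm, the probability of moving a specified point into a set of admissible positions is at least a positive constant times the area of that set.

It follows that, for some $t$ and all such $x'$, the measure $K^t(x',\cdot)$ dominates a fixed positive multiple of Lebesgue measure on a neighbourhood of $z^*$. Cover the compact set $\overline D$ by finitely many of these sets of starting values, and equalize the values of $t$ by adding trivial jumps. This gives a single minorization of $K^t(x',\cdot)$ for all $x'\in D$. That is Doeblin's condition, which implies uniform ergodicity (Meyn and Tweedie, 1993, Chapter 16). □

## 5. Examples of failure

### 5.1. Reducibility from three quarters of close packing

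Fix $\rho_0\in[3/4,1)$. Let $\Lambda$ be the triangular lattice generated by

$$e_1=(1/2,\sqrt3/2),\qquad e_2=(1/2,-\sqrt3/2),\qquad e_3=(-1,0),$$

so that $e_1+e_2+e_3=0$. The kagome packing $\Lambda\setminus2\Lambda$ has density $3/4$. Its hexagons have centres $h\in2\Lambda$ and vertices $h\pm e_j$. A point of $e_j+2\Lambda$ lies on two straight chains of contacts, in the two directions $e_i$, $i\ne j$.

Choose $\beta\in(60^\circ,90^\circ]$ with $\sqrt3/(2\sin\beta)>\rho_0$, and put $g=(\cos\beta,\sin\beta)$. Let $H$ be one of the horizontal chains. Define the set $X$ of *sites* to consist of the kagome points on or below $H$, together with the points $p+kg$ for $p\in H$ and integers $k\geqslant1$.

Distinct sites are at least unit distance apart, and the rhombic lattice above $H$ has density $\sqrt3/(2\sin\beta)$. We may therefore translate the window $Q$ so that no site lies on its boundary and $N=|X\cap Q|$ gives $\rho=\rho_0+O(1/L)$. From now on $L$ is fixed, and constants may depend on it.

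Call a maximal straight chain of contacts a *rod*. Horizontal rods are infinite in both directions. Each site of $H$ is the top of one downward infinite rod and the bottom of one upward infinite rod. Every other site lies on two non-parallel rods.

**Lemma 3.** *There is a $\gamma>0$ such that, for every $v:X\to\mathbb R^2$ vanishing outside $Q$, some contact $pq$ with an end in $Q$ satisfies*

$$(v(p)-v(q))\cdot(p-q)\leqslant-\gamma\|v\|_\infty.$$

**Proof.** By homogeneity and compactness, it suffices to show that $v=0$ whenever the left side is non-negative for all contacts. In that case $v\cdot e$ is non-decreasing along any rod traversed in its direction $e$, and vanishes far from $Q$. So it vanishes on horizontal rods.

At $p\in H$, the vector $v(p)$ is therefore vertical. The rod below $p$ shows that its vertical component is non-negative, and the rod above shows that it is non-positive. Thus $v=0$ on $H$. It follows that $v\cdot e=0$ along every rod, and hence $v=0$. □

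We next slide the rods. For $p\in e_j+2\Lambda$ on or below $H$, define $u(p)$ by imposing the two equations with index different from $j$ among

$$u(p)\cdot e_1=\det(p,e_1),\qquad u(p)\cdot e_2=-\det(p,e_2),\qquad u(p)\cdot e_3=0.$$

Above $H$, put $u(p+kg)=u(p)$ for $p\in H$. The component of $u$ along each rod is constant, so

$$(u(p)-u(q))\cdot(p-q)=0\quad\text{for every contact }pq.\tag{5}$$

Using $e_1+e_2+e_3=0$, we find for every hexagon of $X$, with centre $h$, that

$$\big(u(h+e_j)-u(h-e_j)\big)\cdot e_j=2\det(e_1,e_2)=-\sqrt3,\qquad j=1,2.\tag{6}$$

Let $X'$ be the finite set of sites within distance 3 of $Q$, and put

$$p^\varepsilon=(1+\varepsilon^2)p+\varepsilon u(p),\qquad\omega=\{p^\varepsilon;\ p\in X'\setminus Q\}.$$

By (5), every contact is stretched to length at least $1+\varepsilon^2$. For small $\varepsilon>0$, therefore, $\omega$ is a boundary condition and $(p^\varepsilon)_{p\in X\cap Q}$ belongs to $D$.

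Say that $x\in D$ is *$\delta$-close* if its points can be indexed by $X\cap Q$ so that $|x_p-p|\leqslant\delta$ for all $p$. We also write $x_p=p^\varepsilon$ for $p\in X'\setminus Q$.

**Lemma 4.** *There are $\delta\in(0,1/4)$ and $B<\infty$ such that, for all small $\varepsilon$, every $\delta$-close configuration satisfies $|x_p-p^\varepsilon|\leqslant B\varepsilon^2$ for all $p$.*

**Proof.** Put $v(p)=x_p-p^\varepsilon$ for $p\in X\cap Q$, and $v(p)=0$ otherwise. For the contact supplied by Lemma 3, equation (5) gives

$$1<|x_p-x_q|^2\leqslant1-2\gamma\|v\|_\infty+C(\varepsilon^2+\|v\|_\infty^2),$$

where $C$ does not depend on $\varepsilon$ or $\delta$. Choose $\delta<1/4$ with $2C\delta\leqslant\gamma$. For small $\varepsilon$ we have $\|v\|_\infty\leqslant2\delta$, and so $\gamma\|v\|_\infty\leqslant C\varepsilon^2$. □

Fix this $\delta$. The points can thus move only by order $\varepsilon^2$, while the diagonals in (6) have been shortened by order $\varepsilon$. To exploit this, say that two sites *conflict* if they are in contact, or are vertices of one hexagon at distance $\sqrt3$. Each site conflicts with at most eight others.

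**Lemma 5.** *The following holds for all small $\varepsilon$. Let $x$ be $\delta$-close, and let $A\subseteq X\cap Q$ contain no conflicting pair. If $z\in Q$ satisfies $|z-x_p|>1$ for all $p\in X'\setminus A$, then $z$ is within distance $\delta$ of $A$.*

**Proof.** Otherwise there are counterexamples with $\varepsilon\to0$, $A$ fixed and $z\to z_0$. The limit is at distance at least 1 from $X\setminus A$ and at least $\delta$ from $A$. In particular it is not a site. Also, it cannot be at distance less than 1 from both ends of a contact, since one of those ends is not in $A$.

Suppose that $z_0$ is above $H$. It lies in a unit rhombus, at distance less than 1 from some vertex $p$. The angles of the rhombus are less than $120^\circ$, so $z_0-p$ makes an angle less than $60^\circ$ with some side $pq$. Then $|z_0-q|<1$ as well, which is impossible.

So $z_0$ lies in a closed unit triangle of $\Lambda$ on or below $H$. At least two vertices of this triangle are sites. Unless $z_0$ is itself a vertex, it is at distance less than 1 from all three. We conclude that $z_0$ is the centre $h$ of a hexagon.

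The set $A$ meets at most one of the three pairs $\{h+e_j,h-e_j\}$. Put $w=z-h$. For each of two indices $j$, both points $x_{h\pm e_j}=h\pm e_j+O(\varepsilon)$ are more than unit distance from $z$. This gives

$$2|w\cdot e_j|\leqslant|w|^2+O(\varepsilon).$$

The two directions are independent and $w\to0$, so $w=O(\varepsilon)$.

One of these two indices is 1 or 2. For that index, write $x_\pm=x_{h\pm e_j}$. By (6) and Lemma 4,

$$|x_+-x_-|^2=4-4\sqrt3\,\varepsilon+O(\varepsilon^2).$$

The midpoint of $x_+$ and $x_-$ is within $O(\varepsilon)$ of $z$. The parallelogram law therefore gives

$$|z-x_+|^2+|z-x_-|^2=2-2\sqrt3\,\varepsilon+O(\varepsilon^2)<2.$$

This is a contradiction, since both terms on the left exceed 1. □

To handle arbitrary blockings, we use a theorem of Sauer and Spencer (1978). It states that two graphs on $N$ vertices, with maximum degrees $\Delta_1$ and $\Delta_2$, can be placed on the same vertex set with no common edge whenever $2\Delta_1\Delta_2<N$.

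**Theorem 3.** *Let $\rho_0\in[3/4,1)$. For every sufficiently large $L$, there are $N$, with $\rho=\rho_0+O(1/L)$, and a boundary condition $\omega$, such that $D$ is non-empty and the Gibbs sampler is reducible:*

(i) *for every blocking whose blocks have at most $N/16$ points;*

(ii) *for a certain blocking with only three blocks.*

*In each case there is a set of starting values of positive probability from which a set of unlabelled patterns of positive probability is never visited, whatever the order of the updates.*

**Proof.** Use the construction above, with $\varepsilon$ small. We first assign the labels $1,\dots,N$ bijectively to $X\cap Q$ so that no block receives a conflicting pair.

In case (i), apply the Sauer–Spencer theorem to the conflict graph and to the graph joining labels in the same block. Their degrees are at most $8$ and $N/16-1$.

In case (ii), give colour $j$ to the sites of $e_j+2\Lambda$ on or below $H$. Colours 1 and 2 alternate along $H$, and we continue them above $H$ as on a chessboard. Conflicting sites have different colours, so the colour classes serve as blocks.

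Let $D_0$ be the set of $\delta$-close configurations in which each block occupies its assigned sites, in any order. It contains a neighbourhood of $(p^\varepsilon)$, so $\pi(D_0)>0$. Suppose that a block with assigned sites $A$ is updated. By Lemma 5, each of its $|A|$ new points is within distance $\delta$ of a site of $A$. No two can share a site, since $2\delta<1$. Hence the sampler never leaves $D_0$.

Finally, take a triangular lattice of spacing $\lambda>1$, where $\lambda^2\rho_0<1$. Place one of its points at the midpoint of a contact of $X$ near the centre of $Q$. For large $L$, the lattice has at least $N$ points at distance more than 2 from the complement of $Q$. Choose $N$ of them, including that midpoint, which is at distance $1/2$ from $X$. This configuration has a neighbourhood in $D$ containing no $\delta$-close configuration. □

### 5.2. Infinite mixing time above two thirds of close packing

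The second example needs no points outside the window.

**Theorem 4.** *For every $\rho$ in a dense subset of $(2/3,1)$, there are arbitrarily large $L$ and $N$ of density $\rho$ for which the following holds with the periodic boundary condition. The set $D$ is non-empty, and the systematic single-point Gibbs sampler, the random scan sampler and the global Metropolis algorithm all satisfy*

$$\operatorname*{ess\,sup}_{x\in D}\|K^t(x,\cdot)-\pi\|=1\quad\text{for every }t.$$

**Proof.** Take unit vectors $f_1,f_2,f_3$, and let $\theta_k$ be the angle between the two other than $f_k$. We require

$$\theta_1+\theta_2+\theta_3=360^\circ,\qquad120^\circ<\theta_1,\theta_2<180^\circ,\qquad\theta_3>60^\circ.$$

The triangle $f_1f_2f_3$ is acute, has circumradius 1, and has sides longer than 1. Let $G$ be the lattice generated by its sides, and put $X=G\cup(G+f_1)$.

The Delaunay triangles of $G$ are translates of this triangle and of its negative. Hence the points at distance at least 1 from $G$ are exactly their circumcentres, which form $(G+f_1)\cup(G-f_1)$. Thus $X$ has mutual distances at least 1. Its contacts are the pairs $\{p,p+f_k\}$ with $p\in G$, and they form a honeycomb of centrally symmetric hexagons.

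*Density.* The density of $X$ is $\sqrt3/\sum_k\sin\theta_k$. It tends to $2/3$ as the angles tend to $(120^\circ,120^\circ,120^\circ)$, and to 1 as they tend to $(180^\circ,120^\circ,60^\circ)$. So it takes every value in between. Triangles obtained by scaling a triangle with rational vertices are dense, and for these $G\supseteq L\mathbb Z^2$ for arbitrarily large $L$. Then $X$ defines a configuration $x^*$ on the torus, which we translate to avoid $\partial Q$.

*No point can be relocated.* Delete $p\in G+f_1$, and let $z$ be at distance at least 1 from the remaining points. Then $z\in G+f_1$ or $z\in G-f_1$. In the second case, $z+f_2+f_3$ and $z+f_1+f_3$ are distinct points of $G+f_1$. Their distances from $z$ are $2\cos(\theta_1/2)$ and $2\cos(\theta_2/2)$, both less than 1. Since only one point was deleted, this is impossible. Hence $z\in G+f_1$, and so $z=p$. The symmetry $z\mapsto f_1-z$ gives the same conclusion for $p\in G$.

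*The configuration belongs to $\overline D$.* Choose $\lambda_k>0$ with $\sum\lambda_kf_k=0$, and let $J$ be rotation through $90^\circ$. Fix a hexagon. Each of its vertices has one contact leading away from the hexagon, in a direction $\pm f_k$. Give that vertex velocity $\pm\lambda_kJf_k$, with the same sign, and give all other points velocity zero.

The relative velocity across each outgoing contact is perpendicular to that contact. Across a side $\{p,p+f_i\}$ of the hexagon it is

$$-J(\lambda_jf_j+\lambda_kf_k)=\lambda_iJf_i,\qquad\{i,j,k\}=\{1,2,3\},$$

which is perpendicular and non-zero. A generic linear combination $v$ of these fields, over all hexagons, therefore has perpendicular and non-zero relative velocity at every contact. So $x^*+\varepsilon v\in D$ for small $\varepsilon>0$.

*Conclusion.* Since no point of $x^*$ can be relocated, compactness shows that for each $\delta>0$ there is a $\delta'\in(0,\delta)$ such that every jump starting within $\delta'$ of $x^*$ ends within $\delta$ of $x^*$. Iterate this finitely many times. For each $t$ and $\delta$, we obtain a non-empty open subset of $D$ from which the chain is certain to remain within $\delta$ of $x^*$ for $t$ iterations. The probability under $\pi$ of being within $\delta$ of $x^*$ tends to zero with $\delta$, which proves the theorem. □

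## 6. Discussion

Consider the largest density below which the condition of Roberts and Smith holds for single-point updates, in all sufficiently large squares and under all boundary conditions. Theorems 1 and 3 place it in $[2/3,3/4]$. Theorems 2 and 4 place the corresponding density for uniform ergodicity of the random scan sampler in $[4/7,2/3]$. We do not know whether the kagome and honeycomb values are the exact thresholds.

Theorem 3 uses fixed points outside the window, as in simulation conditional on an observed border. It does not establish reducibility for the empty or the periodic boundary condition. The example does survive perturbation: its proof is unchanged if each point of $\omega$ is moved by at most $\varepsilon^2/3$.

Both examples concern special starting values, and they do not rule out good behaviour from a typical one. Conversely, Theorems 1 and 2 give no useful bound on how the time to convergence grows with $N$. By Theorem 4, any polynomial bound for single-point updates which covers the whole fluid range must restrict the starting distribution.
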